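# The Value of Foresight in Networked Contagions with Retained Cash

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a planner who supports a financial network loses by not knowing future shocks. We work in a dynamic Eisenberg–Noe model in which liabilities arrive over time, unpaid debts roll over, and nodes keep their surplus cash. The planner makes divisible, irrevocable injections and minimizes total spending plus a charge on accumulated arrears. Suppose that every node owes at least a fraction $1/K$ of its new liabilities to the outside. When each node's creditor shares are constant, we prove that the optimal worst-case competitive ratio is $(1+o(1))\ln K/\ln\ln K$, with no dependence on the number of nodes, the horizon, or the size of the shocks. The lower bound holds even for Markov shocks with a known law. In the same setting, covering a fixed fraction of every node's shortfall is $2(1+\ln K)$-competitive, although this rule uses no information about the network. When the shares vary within total variation distance $\delta$ of a known reference matrix, the optimal ratio is $\Omega(\delta K+\ln K/\ln\ln K)$ and $O(\delta K+\ln K)$.

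## 1 Introduction

**Motivation.** A planner in a financial crisis must commit money before the crisis has played out. The distressed node may recover tomorrow without help, or the next shock may arrive elsewhere, so that the money would have been better placed with a common creditor. Waiting is costly too, because one missing dollar can leave a long chain of debts unpaid.

Papachristou, Banerjee and Kleinberg [PBK23] formulated dynamic intervention in the Eisenberg–Noe (EN) model as a Markov decision process. Their method solves a myopic linear program in each round, and its analysis exchanges maximization with expectation, in effect assigning no value to foresight. They ask how the resulting policy compares with the global optimum on a sample path. We study the question underlying theirs: how close can *any* policy that does not see the future come to that optimum?

**A Model for Online Interventions in Networks.** We keep the arriving liabilities, proportional payments and rollover of [PBK23], and depart from their main formulation in two ways. First, a solvent node keeps its surplus. Second, we charge for injections and for each round that a debt remains unpaid, instead of maximizing payments under a budget that expires every round. Both choices follow Calafiore, Fracastoro and Proskurnikov [CFP22]. Retained cash and the arrears objective also appear in the prefix-sum program of [PBK23, Appendix B.3]. Section 4 treats that program's cumulative budget constraint, and Section 6 shows why retention is needed. Injections are divisible and have no per-node caps.

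Two parameters govern the answer. The *multiplier* is $K=1/(1-\beta)$, where $\beta$ bounds the fraction of a node's liabilities owed inside the network. A one-dollar deficit can create up to $K$ dollars of arrears. The *drift* $\delta$ bounds the variation in how a node's new liabilities are divided among its creditors. The case $\delta=0$ is Condition 1 of [PBK23], and $\delta=1$ imposes no restriction. Liability volumes and external assets are always arbitrary.

**Our Technical Contributions.** We obtain the following competitive ratios against a planner who knows all future shocks.

| Shares | Best online policy | Covering a fixed fraction of each shortfall |
|---|---|---|
| Constant | $(1+o(1))\ln K/\ln\ln K$ | at most $2(1+\ln K)$ |
| Drift $\delta$ | $\Omega(\delta K+\ln K/\ln\ln K)$ and $O(\delta K+\ln K)$ | $O((1+\delta K)\ln K)$ |

1. *The optimal ratio, including its leading constant* (Section 3). With constant shares, we reduce the network problem to independent rent-or-buy problems, one for each node and each scale of contagion depth. A matching lower bound holds on a path.
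2. *A nearly optimal rule that does not know the network* (Section 4). With constant shares, the fixed-fraction rule has a guarantee that compares arrears node by node and round by round with those of any clairvoyant plan.
3. *Time-varying shares* (Section 5). Here interventions change the future liability matrix, which makes the dynamics non-convex. The optimal ratio stays at most logarithmic exactly when $\delta=O(\ln K/K)$. It is $\Theta(K)$ when shares are unrestricted.

### 1.1 Related Work

**Financial Networks and the EN Model.** The clearing model is due to Eisenberg and Noe [EN01]. Glasserman and Young [GY15] bound loss amplification through financial connectivity and a Markov chain on the defaulting nodes. Demange [Dem18] gives the marginal value of an injection, called the threat index. Papachristou and Kleinberg [PK22] approximate optimal discrete bailouts. These works consider a single round.

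**Dynamic Clearing.** In [CFP22, CFP23], all liabilities are present at the start and are rolled over. The control problem in [CFP22] is a linear program when future inflows are known, and is treated with affine policies under interval uncertainty. The closest online result is by Leon and Etesami [LE26]. They study a shortfall model with quadratic costs and injections of either sign. They prove regret $O(\sqrt T\log T+V_T)$ against a class of feedback controllers, where $V_T$ measures network variation and the constants depend on the network size and a shock bound. They list nonnegative injections and limited budgets as open directions. Their model differs from ours, so neither result implies the other. We know of no earlier competitive ratio for dynamic EN interventions against an unrestricted clairvoyant planner.

**Online Algorithms and the Filling Scheme.** Our policies balance spending against waiting, as in ski rental [KMRS88]. The fixed-fraction rule resembles Meyerson's facility location algorithm [Mey01], and our path lower bound adapts the nested construction of Fotakis [Fot08]. General online covering methods [BN09] give ratios logarithmic in the number of variables, whereas ours are independent of that number. The iteration in Section 2.3 is the classical filling scheme [CO60, Ros71], also known as the divisible sandpile [LP09]. We prove the properties of it that we use.

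## 2 Setting

**Notation.** The nodes are $[n]=\{1,\dots,n\}$, and $0$ denotes the outside. All norms are $\ell_1$ norms. Inequalities, the positive part $x^+$, the minimum $x\wedge y$ and the product $x\odot y$ are entrywise. The $i$-th unit vector is $\mathbf 1_i$.

### 2.1 Model for Liabilities and Cash Over Time

In round $t\in[T]$, node $i$ receives external assets $c_i(t)\ge0$ and incurs new liabilities $\ell_{ij}(t)\ge0$ to each $j\in\{0,\dots,n\}\setminus\{i\}$. These data form the *shock* of round $t$. Write $\lambda_i(t)=\sum_{j=0}^n\ell_{ij}(t)$.

Adding the new liabilities to the unpaid ones gives the outstanding liabilities $p_{ij}(t)$, with total $P_i(t)$. The relative liability matrix $A(t)$ has entries $p_{ij}(t)/P_i(t)$ for $i,j\in[n]$.

The planner injects $Z(t)\ge0$, and the nodes make total payments $0\le\widetilde P(t)\le P(t)$, divided proportionally among their creditors. Payments are *feasible* if the cash balances satisfy
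$$
e(t)=e(t-1)+c(t)+Z(t)+A(t)^{\top}\widetilde P(t)-\widetilde P(t)\ge0. \tag{1}
$$
There is no initial cash or debt. The *arrears* are $Q(t)=P(t)-\widetilde P(t)$. Feasible payments are *maximal* if $e_i(t)Q_i(t)=0$ for every $i$. This is EN clearing.

**Assumption 1 (Connectivity).** For some $\beta\in(0,1)$, we have $\sum_{j\in[n]}\ell_{ij}(t)\le\beta\lambda_i(t)$ for all $i,t$. We set $K=1/(1-\beta)$.

**Assumption 2 (Drift $\delta\in[0,1]$).** Each node has a reference probability vector $(a_{i0},\dots,a_{in})$ with $a_{i0}\ge1-\beta$. Whenever $\lambda_i(t)>0$, the vector $(\ell_{ij}(t)/\lambda_i(t))_{j=0}^n$ is within total variation distance $\delta$ of it.

Let $A=(a_{ij})_{i,j\in[n]}$. A proportional payment scales all of a node's debts by one factor, so its outstanding shares are a convex combination of the shares of its past liabilities. Thus, whatever the planner does, the rows of $A(t)$ sum to at most $\beta$, and the outstanding shares stay within distance $\delta$ of the reference. A row with $P_i(t)=0$ is immaterial, and we set it to the reference row.

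### 2.2 Online Control and the Clairvoyant Benchmark

Let $W(t)=\sum_{s\le t}Z(s)$. For a holding cost $h>0$, the *spending*, *accumulated arrears* and *cost* are
$$
S=\|W(T)\|,\qquad D=\sum_{t=1}^T\|Q(t)\|,\qquad C=S+hD.
$$
Minimizing $D$ is equivalent to maximizing the sum over $t$ of all payments made by time $t$.

A *plan* is any sequence of injections and feasible payments, chosen with knowledge of all shocks. It need not clear maximally. We star its quantities and write $\mathrm{OPT}=\inf C^*$. An *online policy* acts in round $t$ using only the shocks of rounds $1,\dots,t$, and may randomize.

Let $\mathrm{CR}(K,\delta)$ be the infimum of all $\kappa$ with the following property: for every $n,A,h,T$, some online policy has $\mathbb E[C]\le\kappa\cdot\mathrm{OPT}$ on all shock sequences satisfying Assumptions 1 and 2. This is a worst case over $h$ too, and our lower bounds use small $h$. Asymptotic notation refers to $K\to\infty$.

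Our algorithms are deterministic, clear maximally, and do not know $T$. Our lower bounds allow the policy to defer payments, while their benchmark plans clear maximally. The theorems therefore hold whether or not maximal clearing is imposed.

### 2.3 Arrears as a Fixed Point

The *cumulative deficit*
$$
d_i(t)=\sum_{s\le t}\Big(\lambda_i(s)-\sum_{j\in[n]}\ell_{ji}(s)-c_i(s)\Big)
$$
depends only on the shocks. The total paid along an edge is the total incurred minus the amount still owed. Summing (1) over time therefore gives $Q(t)=A(t)^\top Q(t)+d(t)-W(t)+e(t)$. Hence
$$
Q(t)\ge\big(A(t)^\top Q(t)+d(t)-W(t)\big)^+,\quad\text{with equality under maximal clearing.} \tag{2}
$$

For a nonnegative matrix $M$ with column sums at most $\beta$ and a vector $y\in\mathbb R^n$, define
$$
G_0(y)=0,\qquad G_k(y)=(MG_{k-1}(y)+y)^+,\qquad G(y)=\lim_{k\to\infty}G_k(y).
$$
We call $m_k(y)=G_k(y)-G_{k-1}(y)$ the $k$-th *wave* of contagion. Unless stated otherwise, $M=A^\top$. When $\delta=0$, maximal clearing gives $Q(t)=G(d(t)-W(t))$.

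## 3 Optimal Online Intervention with Constant Shares

Fix an integer $\rho\ge2$ and let $J=\lceil\log_\rho K\rceil$. Set $k_{-1}=0$. For $j=0,\dots,J-1$, let $k_j=\rho^j$ and $I_j=\{k_{j-1}+1,\dots,k_j\}$. The *demand at scale $j$* is the average wave
$$
s_j(d)=\frac1{|I_j|}\sum_{k\in I_j}m_k(d).
$$
The policy keeps a vector $X_j$ of past injections for each scale and raises it toward that scale's demand. Demands are computed as if the planner had never intervened.

> **Algorithm 1: Multiscale Intervention** (parameters $\rho$ and $\eta>0$)
>
> Set $X_j(0)=0$ and $\pi_j=\eta\rho^{j+1}$. In each round $t$:
> 1. For $j=0,\dots,J-1$, set $X_j(t)=X_j(t-1)+\frac{\pi_j}{1+\pi_j}\big(s_j(d(t))-X_j(t-1)\big)^+$.
> 2. Inject $Z(t)=\sum_j\big(X_j(t)-X_j(t-1)\big)$ and clear maximally.

Computing the injection takes fewer than $K$ multiplications of a vector by $M$.

**Theorem 1.** *Under Assumptions 1 and 2 with $\delta=0$, for every shock sequence and every plan, Algorithm 1 satisfies*
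$$
\eta D\le S\le\frac{\rho}{\rho-1}\big(\lceil\log_\rho K\rceil\,S^*+\rho\eta D^*\big).
$$
*Consequently, $\mathrm{CR}(K,0)\le(1+o(1))\ln K/\ln\ln K$.*

All theorems are proved in Appendix A. The proof of Theorem 1 rests on two facts. First, meeting the demand at one scale stops all deeper contagion, and unmet demand bounds the remaining arrears. Second, a plan's injections, averaged over $\rho^j$ steps of the liability chain, give a *single* vector that covers the scale-$j$ demand in *every* round, up to an error charged to that plan's arrears. The policy can therefore compete with this vector one coordinate at a time.

The next theorem shows that the bound cannot be improved.

**Theorem 2.** *There are instances on a directed path, with $\delta=0$ and shocks forming a time-inhomogeneous Markov chain of known law, for which the following hold.*

1. *Every online policy has $\mathbb E[C]\ge(1-o(1))\frac{\ln K}{\ln\ln K}\,\mathbb E[\mathrm{OPT}]$. With Theorem 1, this gives*
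$$
\mathrm{CR}(K,0)=(1+o(1))\frac{\ln K}{\ln\ln K}.
$$
2. *Let $\gamma\ge1$, $\rho=\lceil8\gamma\rceil$ and $K\ge\rho^2$. For a suitable instance and number $\bar D$, every sample path has a plan with $S^*=1$ and $D^*\le\bar D$. Yet every online policy with $\mathbb E[D]\le\gamma\bar D$ has $\mathbb E[S]\ge(\lfloor\log_\rho K\rfloor-1)/4$.*

Part 2 is also matched up to constant factors. If targets $\bar S,\bar D>0$ are attainable in hindsight, Algorithm 1 with $\eta=J\bar S/(\rho\bar D)$ achieves $D\le4\rho\bar D$ and $S\le4\lceil\log_\rho K\rceil\bar S$.

## 4 Intervention Without Network Information

Algorithm 1 needs the matrix $A$, which a regulator may not observe. The following rule needs only each node's shortfall.

> **Algorithm 2: Coinsurance** (parameter $\eta>0$)
>
> Set $\theta=\eta/(1+\eta)$. In each round, inject $Z(t)=\theta\sigma(t)$, where
> $$\sigma(t)=\big(P(t)-e(t-1)-c(t)-A(t)^\top\widetilde P(t)\big)^+$$
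> is the vector of shortfalls. The nodes pay $\widetilde P(t)=P(t)-(1-\theta)\sigma(t)$.

The planner announces $\theta$, and the network clears with this promise in place. The equations define a contraction on $[0,P(t)]$, so they have a unique solution. The resulting payments are feasible and maximal, and $Z(t)=\eta Q(t)$. Thus every node receives the same support per dollar of arrears.

Define
$$
\Lambda=\sum_{k\ge1}\frac{\beta^{k-1}}k=\frac{\ln K}{\beta},\qquad\text{so that}\qquad 1\le\Lambda\le1+\ln K.
$$

**Theorem 3.** *Under Assumptions 1 and 2 with $\delta=0$, for every shock sequence and every plan, Algorithm 2 satisfies*
$$
\sum_{t=1}^T\sum_{i=1}^n\big(Q_i(t)-Q_i^*(t)\big)^+\le\frac{\Lambda}{\eta}\,S^*. \tag{3}
$$
*In particular, $S=\eta D\le\eta D^*+\Lambda S^*$. With $\eta=h$, we have $C\le2\Lambda\cdot\mathrm{OPT}$.*

The left side of (3) takes no credit for nodes or rounds in which coinsurance beats the plan. The right side depends on the horizon only through the plan's spending. For $\beta=0.99$, the multiplier is $100$, while $\Lambda<4.7$.

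Applying Theorem 3 to each prefix of the shock sequence gives a guarantee for accumulating budgets. Let $S(t)$ and $D(t)$ denote spending and accumulated arrears through round $t$.

**Corollary 1.** *In the setting of Theorem 3, let $B,R,\varepsilon>0$, and suppose some plan has $S^*(t)\le tB$ and $D^*(t)\le tR$ for all $t$. Then coinsurance with $\eta=\Lambda B/(\varepsilon R)$ satisfies, for all $t$,*
$$
D(t)\le(1+\varepsilon)\,tR,\qquad S(t)\le(1+1/\varepsilon)\,\Lambda\,tB.
$$

## 5 Incorporating Time-Varying Shares

When $\delta>0$, paying an old debt changes how later payments are divided. The policy and the benchmark then face different matrices $A(t)$. We evaluate each on the matrices that its own actions produce.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\Gamma=1+2\delta K$.*

1. *Algorithm 1, with $\eta=h\Gamma$ and demands computed from $M=(1-\delta)A^\top$, satisfies $C\le4\lceil\log_\rho K\rceil S^*+8\rho\Gamma hD^*$ against every plan.*
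2. *Algorithm 2 with $\eta=h$ satisfies $C\le2\Gamma(\Lambda S^*+2hD^*)$ against every plan.*
3. *$\mathrm{CR}(K,\delta)\ge\delta K/96$, even for four nodes and Markov shocks of known law.*

*Consequently, $\mathrm{CR}(K,\delta)$ is $\Omega(\delta K+\ln K/\ln\ln K)$ and $O(\delta K+\ln K)$. It is $\Theta(\delta K)$ whenever $\delta K\ge\ln K$.*

In the lower bound, a small early injection changes the composition of two nodes' debts. This redirects a much larger later cash flow toward a fragile part of the network. Once the new liabilities have arrived, the same effect can no longer be bought cheaply.

## 6 Insights

*Targeting the most central node.* The myopic rule of [PBK23] spends each round's budget to maximize that round's payments. In our model it can lose a factor $\Omega(K)$ in arrears, even with constant shares and any fixed multiple $\alpha$ of the benchmark's budget.

Take a path of $\lceil K\rceil$ nodes and $N$ feeder nodes pointing to its head, where $N$ is a large square and every edge has share $\beta$. In round $t\in[N]$, feeder $t$ has cumulative deficit $1$ and all other nodes have deficit $0$. Appendix A.3 explains how to generate such deficits. A plan with budget $N^{-1/2}$ per round gives one unit to the head over $\sqrt N$ rounds, so $D^*\le N+K\sqrt N$.

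The myopic rule gives its whole budget $\alpha N^{-1/2}\le1/2$ to the current feeder, because that node has the largest marginal value. The money is useless in later rounds. Its arrears are at least $\frac12\sum_{k=0}^{\lceil K\rceil}\beta^k\ge0.3K$ in every round, so $D/D^*\ge K/4$ for large $N$.

*The role of retained cash.* Suppose surplus is discarded after each round, as in the main model of [PBK23], and the benchmark may defer payments, as in its Appendix B. Then the competitive ratio has no bound in terms of $K$.

Let node 1 owe half of its liabilities to node 2, with all other debts external. In round 1, set $\lambda_1=c_1=2$. If nothing else happens, $\mathrm{OPT}=0$, so a competitive policy must have node 1 pay in full at once. Now let round 2 bring $c_1=2$ and $\lambda_2=1$, with no later shocks and $T\ge1+1/h$. The policy incurs cost at least $1$. Deferring node 1's payment by one round would have cost $2h$. The ratio is at least $1/(2h)$, although $K=2$ and $\delta=0$.

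## 7 Conclusion

With retained cash and constant creditor shares, foresight is worth a factor $(1+o(1))\ln K/\ln\ln K$ in the worst case. Giving up knowledge of the network as well raises the worst-case ratio by at most a factor $O(\ln\ln K)$. Larger losses come from variation in creditor shares.

Our results do not cover indivisible interventions or per-node caps. A gap of at most $O(\ln\ln K)$ also remains in Theorem 4 when $\delta K<\ln K$. Finally, we do not know whether a policy without network information can attain the optimal ratio.

## A Proofs

### A.1 Properties of the Filling Scheme

In Lemmas 1–4, $M$ is any nonnegative matrix with column sums at most $\beta$. We write $G^M$ when the matrix needs to be specified. We repeatedly use the scalar inequality $a^+-b^+\le(a-b)^+$.

**Lemma 1.**

1. *$G_k(y)$ increases to the unique solution $G(y)$ of $x=(Mx+y)^+$. Both are nondecreasing in $y$ and $M$. If $x\ge(Mx+y)^+$, then $x\ge G(y)$.*
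2. *$m_1(y)=y^+$ and $0\le m_{k+1}(y)\le Mm_k(y)$.*
3. *For $w\ge0$, we have $G_k(y+w)\le G_k(y)+\sum_{l=0}^{k-1}M^lw$.*
4. *Let $M'\ge0$ have column sums at most $\beta'<1$, and let $(M'-M)^+$ have column sums at most $\varepsilon$. Then $\|G^{M'}(y)\|\le\big(1+\frac{\varepsilon}{1-\beta'}\big)\|G^M(y)\|$.*

*Proof.* The map $x\mapsto(Mx+y)^+$ is a monotone $\beta$-contraction. Its iterates increase from $0$, and they decrease from any $x\ge(Mx+y)^+$. In both cases they converge to the unique fixed point. Monotonicity in $y$ and $M$ follows by induction. Part 2 follows from the scalar inequality, and part 3 follows from it by induction.

For part 4, put $x=G^M(y)$, $x'=G^{M'}(y)$ and $v=(x'-x)^+$. Then
$$
v\le(M'x'-Mx)^+\le M'v+(M'-M)^+x.
$$
Hence $(1-\beta')\|v\|\le\varepsilon\|x\|$, and $\|x'\|\le\|x\|+\|v\|$ gives the claim. ∎

### A.2 Proof of Theorem 1

We first show that unmet demand bounds the arrears.

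**Lemma 2.** *For every $d\in\mathbb R^n$ and all $X_0,\dots,X_{J-1}\ge0$,*
$$
\Big\|G\Big(d-\sum_jX_j\Big)\Big\|\le\sum_j\rho^{j+1}\,\|(s_j(d)-X_j)^+\|.
$$

*Proof.* Write $m_k=m_k(d)$ and $s_j=s_j(d)$. Choose $\alpha_j\in[0,1]^n$ with $\alpha_j\odot s_j=s_j\wedge X_j$. By Lemma 1(2), we can also choose $\phi_k\in[0,1]^n$ with $m_{k+1}=\phi_k\odot Mm_k$.

Draw $\tau_j$ uniformly from $I_j$ for each $j$. We rerun the waves, removing a fraction $\alpha_j$ of wave $\tau_j$. Formally, set $\bar\mu_1=d^+$ and
$$
\nu_k=\begin{cases}\alpha_j\odot\bar\mu_k&\text{if }k=\tau_j\text{ for some }j,\\0&\text{otherwise,}\end{cases}
\qquad \mu_k=\bar\mu_k-\nu_k,\qquad \bar\mu_{k+1}=\phi_k\odot M\mu_k.
$$
By induction, $0\le\mu_k\le\bar\mu_k\le m_k$. Let $Y=\sum_{k\ge1}\mu_k$. Then
$$
\begin{aligned}
MY+d^+-Y&=\sum_k(\mathbf 1-\phi_k)\odot M\mu_k+\sum_k\nu_k\\
&\le\sum_k(Mm_k-m_{k+1})+\sum_j\alpha_j\odot m_{\tau_j}.
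\end{aligned}
$$
The first sum in the last line equals $MG(d)-G(d)+d^+$, which is at most $d^+-d$. The second has expectation $\sum_j\alpha_j\odot s_j\le\sum_jX_j$. Thus $\mathbb EY\ge M\,\mathbb EY+d-\sum_jX_j$. Since $\mathbb EY\ge0$, Lemma 1(1) gives
$$
G\Big(d-\sum_jX_j\Big)\le\mathbb EY.
$$

To bound $\|Y\|$, note that $\|\mu_{k+1}\|\le\beta\|\mu_k\|$. For $j<J-1$, the terms with $k_j\le k<k_{j+1}$ contribute at most $\rho^{j+1}\|\mu_{k_j}\|$. The terms with $k\ge k_{J-1}$ contribute at most $K\|\mu_{k_{J-1}}\|\le\rho^J\|\mu_{k_{J-1}}\|$. These ranges cover every $k\ge1$.

Finally, $\tau_j\le k_j$ gives
$$
\mathbb E\|\mu_{k_j}\|\le\mathbb E\|(\mathbf 1-\alpha_j)\odot m_{\tau_j}\|=\|(\mathbf 1-\alpha_j)\odot s_j\|=\|(s_j-X_j)^+\|.\qquad∎
$$

Next we turn a vector of injections into one comparison vector per scale. These vectors do not depend on the deficits.

**Lemma 3.** *For $w\ge0$, let $x_j=|I_j|^{-1}\sum_{l=0}^{k_j-1}M^lw$. Then $\|x_j\|\le\frac\rho{\rho-1}\|w\|$, and for every $d\in\mathbb R^n$,*
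$$
\sum_j\rho^j\|(s_j(d)-x_j)^+\|\le\frac\rho{\rho-1}\|G(d-w)\|.
$$

*Proof.* We have $k_j=\rho^j\le\frac\rho{\rho-1}|I_j|$, which gives the first claim. By Lemma 1,
$$
G_{k_j}(d)\le G_{k_j}(d-w)+|I_j|x_j,\qquad G_{k_{j-1}}(d)\ge G_{k_{j-1}}(d-w).
$$
Subtracting and dividing by $|I_j|$ shows that $(s_j(d)-x_j)^+\le s_j(d-w)$. The second claim follows because
$$
\sum_j|I_j|\,s_j(d-w)=G_{k_{J-1}}(d-w)\le G(d-w).\qquad∎
$$

*Proof of Theorem 1.* Let $u_j(t)=(s_j(d(t))-X_j(t))^+$. The update in Algorithm 1 gives $X_j(t)-X_j(t-1)=\pi_ju_j(t)$. Since $W(t)=\sum_jX_j(t)$, Lemma 2 yields
$$
\eta\sum_t\|G(d(t)-W(t))\|\le\sum_{t,j}\pi_j\|u_j(t)\|=S. \tag{4}
$$

Fix $w\ge0$, take $x_j$ from Lemma 3, and consider one scale $j$ and one node $i$. The rounds with $X_{j,i}(t)\le x_{j,i}$ form an initial segment, and their increments total at most $x_{j,i}$. In every later round, $u_{j,i}(t)\le(s_{j,i}(d(t))-x_{j,i})^+$. Hence
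$$
\|X_j(T)\|\le\|x_j\|+\pi_j\sum_t\|(s_j(d(t))-x_j)^+\|.
$$
Summing over $j$ and applying Lemma 3 gives
$$
S\le\frac\rho{\rho-1}\Big(J\|w\|+\rho\eta\sum_t\|G(d(t)-w)\|\Big). \tag{5}
$$
Inequalities (4) and (5) hold for whichever matrix $M$ is used to compute the demands.

Now let $\delta=0$, $M=A^\top$ and $w=W^*(T)$. By (2) and Lemma 1(1), $Q(t)=G(d(t)-W(t))$ and $Q^*(t)\ge G(d(t)-w)$. This proves the inequalities in the theorem.

For the ratio, let $L=\ln K$, $\eta=h\ln L$ and $\rho=\lceil L/(\ln L)^3\rceil$, with $K$ large. Then
$$
C\le\Big(1+\frac1{\ln L}\Big)S\le(1+o(1))\max\{J,\rho\ln L\}\,C^*.
$$
Here $J=(1+o(1))L/\ln L$ and $\rho\ln L=o(J)$. ∎

### A.3 Proof of Theorem 2

*The instance.* Fix integers $2\le r\le\rho$ and $J\ge1$. Let $n=\rho^J$ and $h=1/n$. Set $a_{i,i+1}=\beta$ for $i<n$, and let all remaining shares go to the outside.

Define nested intervals $\mathcal B_1=[n]\supset\dots\supset\mathcal B_{J+1}$ as follows. Split $\mathcal B_j$ into $\rho$ equal consecutive blocks, and choose $\mathcal B_{j+1}$ uniformly among the first $r$. Let $i_j$ be the first node of $\mathcal B_j$. Phase $j\in[J]$ lasts $\rho^{j-1}$ rounds, during which $d(t)=\mathbf 1_{i_j}$. Note that $h\rho^{j-1}|\mathcal B_j|=1$.

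Any sequence of nonnegative deficit vectors, with $d(0)=0$, is generated by the shocks
$$
\lambda(t)=(I-M)^{-1}d(t)\ge0,\qquad c(t)=d(t-1),\qquad \ell_{ij}(t)=a_{ij}\lambda_i(t).
$$
In our instance, the shock in round $t$ determines the current interval, so the shocks form a Markov chain.

*The clairvoyant plan.* Inject one unit at $i_{J+1}$ in round 1 and clear maximally. During phase $j$, only the nodes $i_j\le i<i_{J+1}$ have arrears, each at most $1$. There are at most $r|\mathcal B_j|/\rho$ such nodes. Therefore
$$
S^*=1,\qquad hD^*\le rJ/\rho. \tag{6}
$$

*An online policy.* Let $Y_j$ be the total injected into $\mathcal B_j$ by the end of phase $j$. Applying (2) successively along the path gives $Q_i(t)\ge\beta^n-Y_j$ for every $i\in\mathcal B_j$ and every round $t$ of phase $j$. Thus $hD\ge J\beta^n-\sum_jY_j$.

An injection in phase $j'$ depends only on $\mathcal B_1,\dots,\mathcal B_{j'}$ and the policy's randomness. Conditional on these, a given node lies in $\mathcal B_j$ with probability at most $r^{-(j-j')}$ for $j\ge j'$. Summing this geometric series gives $\sum_j\mathbb E[Y_j]\le\frac r{r-1}\mathbb E[S]$. Since $\beta^n\ge1-n/K$,
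$$
h\,\mathbb E[D]+\frac r{r-1}\,\mathbb E[S]\ge J\Big(1-\frac nK\Big). \tag{7}
$$

*The parameters.* In both parts, take $J=\lfloor\log_\rho K\rfloor-1$, so that $n/K\le1/\rho$.

For part 1, let $L=\ln K$, $r=\lceil\ln L\rceil$ and $\rho=\lceil L\ln L\rceil$. Then $J=(1+o(1))L/\ln L$ and $rJ/\rho=o(1)$. By (6), $\mathrm{OPT}\le1+o(1)$ on every sample path. By (7), $\mathbb E[C]\ge(1-o(1))J$.

For part 2, take $r=2$ and $\bar D=2J/(h\rho)$. If $\mathbb E[D]\le\gamma\bar D$, then $h\mathbb E[D]\le J/4$. Inequality (7) gives $2\mathbb E[S]\ge7J/8-J/4\ge J/2$. ∎

### A.4 Proof of Theorem 3

We use a potential that gives the $k$-th wave weight $1/k$:
$$
\Phi(y)=\sum_{k\ge1}\frac{\|G_k(y)\|}{k(k+1)}=\sum_{k\ge1}\frac{\|m_k(y)\|}{k}.
$$
The first expression shows that $\Phi$ is nonnegative and nondecreasing. The second, with Lemma 1(2), gives $\Phi(w)\le\Lambda\|w\|$ for $w\ge0$.

**Lemma 4.** *If $0\le V\le(MV+y)^+$ and $\eta\ge0$, then $\Phi(y+\eta V)\ge\Phi(y)+\eta\|V\|$.*

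*Proof.* Define $V_0=0$ and $V_k=V\wedge(MV_{k-1}+y)^+$. This iterates a monotone contraction whose fixed point is $V$, so $V_k\uparrow V$. By induction, $V_k\le G_k(y)$. The increments $v_k=V_k-V_{k-1}$ satisfy $0\le v_{k+1}\le Mv_k$, because $z\mapsto\min\{V_i,z^+\}$ is nondecreasing and $1$-Lipschitz.

Let $H_k=\sum_{l=1}^k l\,v_l$, with $H_0=0$. Then
$$
H_k=V_k+\sum_{l=1}^{k-1}l\,v_{l+1}\le V+MH_{k-1}.
$$
We claim that
$$
G_k(y+\eta V)\ge G_k(y)+\eta H_k. \tag{8}
$$
This holds for $k=0$. Suppose it holds for $k-1$, and fix a coordinate $i$. If $G_k(y)_i=0$, then $(V_k)_i=0$, so $(H_k)_i=0$ and (8) is immediate. Otherwise $G_k(y)_i=(MG_{k-1}(y)+y)_i$, and
$$
G_k(y+\eta V)_i\ge\big(MG_{k-1}(y)+y\big)_i+\eta\big(MH_{k-1}+V\big)_i\ge G_k(y)_i+\eta(H_k)_i.
$$
This proves (8). The lemma follows because
$$
\sum_{k\ge1}\frac{\|H_k\|}{k(k+1)}=\sum_{l\ge1}l\,\|v_l\|\sum_{k\ge l}\frac1{k(k+1)}=\sum_{l\ge1}\|v_l\|=\|V\|.\qquad∎
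$$

*Proof of Theorem 3.* Let $w=W^*(T)$, $y(t)=w-W(t)$ and $V(t)=(Q(t)-Q^*(t))^+$. By (2),
$$
Q(t)=(MQ(t)+d(t)-W(t))^+,\qquad Q^*(t)\ge(MQ^*(t)+d(t)-w)^+.
$$
Subtracting cancels the deficits and gives
$$
0\le V(t)\le(MV(t)+y(t))^+,\qquad V(t)\le Q(t). \tag{9}
$$
Coinsurance injects $\eta Q(t)$, so $y(t-1)=y(t)+\eta Q(t)\ge y(t)+\eta V(t)$. By monotonicity and Lemma 4, $\Phi(y(t-1))\ge\Phi(y(t))+\eta\|V(t)\|$. Summing over $t$ gives
$$
\eta\sum_t\|V(t)\|\le\Phi(w)\le\Lambda S^*, \tag{10}
$$
which is (3). The remaining claims follow from $D\le D^*+\sum_t\|V(t)\|$, $S=\eta D$ and $\Lambda\ge1$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Upper Bounds

Throughout this part, $M=(1-\delta)A^\top$ and $G=G^M$. Let $M_t=A(t)^\top$ be the matrix realized under any policy or plan. By Section 2.1, the columns of $(M-M_t)^+$ sum to at most $\delta$, and those of $(M_t-M)^+$ sum to at most $2\delta$. The columns of $M_t$ sum to at most $\beta$, and those of $M$ sum to at most $(1-\delta)\beta$. Applying Lemma 1(4) in both directions gives
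$$
\|G^{M_t}(y)\|\le\Gamma\|G(y)\|,\qquad\|G(y)\|\le2\|G^{M_t}(y)\|. \tag{11}
$$
Let $w=W^*(T)$. Apply the second inequality to the plan's own matrices, and use (2) and Lemma 1(1). This yields
$$
\sum_t\|G(d(t)-w)\|\le2D^*. \tag{12}
$$

*Part 1.* Under Algorithm 1, $Q(t)=G^{M_t}(d(t)-W(t))$. Since $\eta=h\Gamma$, inequalities (11) and (4) give $hD\le S$. By (5) and (12), $S\le2JS^*+4\rho\Gamma hD^*$. The claim follows from $C\le2S$.

*Part 2.* Let $M_t$ now be the matrices realized under coinsurance, and put
$$
\underline Q(t)=G^{M_t\wedge M}(d(t)-W(t)).
$$
Lemma 1(1) gives $\underline Q(t)\le Q(t)$. Since $M_t-(M_t\wedge M)=(M_t-M)^+$, Lemma 1(4) gives $\|Q(t)\|\le\Gamma\|\underline Q(t)\|$. Also,
$$
\underline Q(t)\le\big(M\underline Q(t)+d(t)-W(t)\big)^+.
$$
Hence $V(t)=(\underline Q(t)-G(d(t)-w))^+$ satisfies (9) with $y(t)=w-W(t)$. The derivation of (10) used only (9) and $Z(t)=\eta Q(t)$, so (10) holds here too. With (12), this gives $D\le\Gamma(2D^*+\Lambda S^*/h)$. Finally, $C=2hD$. ∎

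#### A.5.2 Lower Bound

We prove a ratio of $\delta K/48$ when $2/K\le\delta\le1/2$. This suffices: for $\delta>1/2$ we use drift $1/2$, and in all remaining cases the claimed bound is less than $1$.

*The instance.* Let $\varepsilon=1/K$, $\xi=2\varepsilon/\delta\le1$, $N=\lceil1/\xi\rceil$, $T=N+1$ and $h=\varepsilon/N$. The reference shares are $a_{12}=a_{21}=a_{34}=a_{43}=\beta$ and $a_{i0}=\varepsilon$.

In round 1, nodes 1 and 2 each incur liabilities $1$ with their reference shares. There are no assets. Round 2 is *calm* with probability $1-\xi$, and then brings only $c_1=c_2=\varepsilon$. Otherwise it is a *crisis*, with the following shock.

| Node | New liabilities | Shares | Assets |
|---|---|---|---|
| 1 | $1$ | $\beta-\delta$ to node 2, $\delta$ to node 3, $\varepsilon$ outside | $\varepsilon+\delta$ |
| 2 | $3$ | $\beta-\delta$ to node 1, $\varepsilon+\delta$ outside | $\varepsilon+\delta$ |
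| 3 | $\delta/(1-\beta^2)$ | reference | $0$ |
| 4 | $\beta\delta/(1-\beta^2)$ | reference | $0$ |

All later shocks are zero. The shocks form a Markov chain and satisfy both assumptions.

*The clairvoyant plan.* In the calm case, injecting nothing costs $2h$. In the crisis case, inject $\varepsilon$ at each of nodes 1 and 2 in round 1, which clears their debts. In round 2, each of them pays $1$. Node 3 receives $\delta$ from node 1, which lets nodes 3 and 4 pay in full. Only node 2 has arrears, equal to $2$, so the cost is $2\varepsilon+2hN=4\varepsilon$. Therefore
$$
\mathbb E[\mathrm{OPT}]\le4\xi\varepsilon+2h\le6\xi\varepsilon.
$$

*An online policy.* Condition on the policy's randomness. We show that its expected cost is at least $\varepsilon/4$. This is immediate if it injects at least $\varepsilon/4$ in round 1, so suppose it injects less. A fraction $\varepsilon$ of each round-1 payment leaves the network, so these payments total less than $1/4$. Thus $Q_1(1),Q_2(1)\in[3/4,1]$.

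Consider the crisis. From round 2 onward, node 1 sends shares $\delta_1$ to node 3 and $\beta-\delta_1$ to node 2, while node 2 sends share $\beta-\delta_2$ to node 1. Here
$$
\delta_1=\frac{\delta}{1+Q_1(1)}\le\frac{4\delta}7,\qquad
\delta_2=\frac{3\delta}{3+Q_2(1)}\in\Big[\frac{3\delta}4,\delta\Big].
$$
Let $x_i$ be the total that node $i$ pays in rounds $2,\dots,T$. Let $g_i$ be its cash after round 1 plus its later injections, so that $\sum_ig_i\le S$. Put $u=\varepsilon+\delta_1$ and $v=\varepsilon+\delta_2$, and note that $u\le v<1$. Feasibility gives
$$
x_1\le(1-v)x_2+\varepsilon+\delta+g_1,\qquad x_2\le(1-u)x_1+\varepsilon+\delta+g_2.
$$
Eliminating $x_2$,
$$
(u+v-uv)\,x_1\le(2-v)(\varepsilon+\delta)+g_1+g_2.
$$
The coefficient $u+v-uv$ is at least $\delta_1$. Since $u\le v$, it is also at least $(2-v)(u+v)/2$. Hence the amount node 1 pays to node 3 satisfies
$$
\delta_1x_1-g_1-g_2\le\frac{2\delta_1(\varepsilon+\delta)}{2\varepsilon+\delta_1+\delta_2}
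\le\frac{2\delta\,\delta_1}{\delta_1+\delta_2}\le\frac{32}{37}\,\delta<\frac78\,\delta,
$$
where the second inequality uses $\delta_1+\delta_2\le2\delta$.

Adding the cash constraints of nodes 3 and 4 now gives
$$
\varepsilon(x_3+x_4)\le\delta_1x_1+g_3+g_4\le\tfrac78\delta+S.
$$
These two nodes owe $\delta/\varepsilon$ in total. Their arrears are therefore at least $(\delta/8-S)/\varepsilon$ in each of the $N$ rounds $2,\dots,T$. So $C=S+hD\ge\delta/8$ in the crisis, and the expected cost is at least $\xi\delta/8=\varepsilon/4$.

It follows that $\mathbb E[C]/\mathbb E[\mathrm{OPT}]\ge1/(24\xi)=\delta K/48$, which proves part 3.

For the final assertion of the theorem, the upper bound is part 1 with $\rho=2$. The lower bound combines part 3 with Theorem 2, since an instance with constant shares satisfies Assumption 2 for every $\delta$. ∎
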